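# A Short Proof of the Convergence Rates for Covariance Function Estimation with Dual Factor Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence rates obtained by Leng, Li, Shang and Xia (2024) for large matrices of covariance functions under a dual functional factor model. The main step is a deterministic inequality which compares the residuals of principal component analysis with those of any other projection of the same rank. It removes the need for a rotation matrix, for eigenvector perturbation theory, and for consistency of the estimated factors and loadings. The number of factors may diverge, and the sieve approximation error need not be zero. The argument dispenses with one of the original assumptions and improves the dependence on the factor number. For the covariance of the observations, we also identify exactly what is required of the sample covariance of the factors.

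*Keywords*: Covariance operator, functional factor model, generalised shrinkage, orthogonal projection, PCA, $\tau$-mixing.

## 1 Introduction

The covariance matrix of a large panel driven by common factors is often estimated by removing the leading principal components and thresholding what remains. This is the POET method of Fan, Liao and Mincheva (2013). Li, Qiao and Wang (2025) develop it for functional time series with a fixed number of factors. Leng, Li, Shang and Xia (2024), henceforth LLSX, allow a diverging number of factors, produced by a sieve approximation of latent functional factors. The aim of this paper is to simplify the proof of their main results, Theorems 4.2 and 4.3. All references to LLSX are to the January 2024 version.

The existing proofs that we know of first estimate individual components of the model. Following Bai and Ng (2002) and Fan, Liao and Mincheva (2013), LLSX introduce a random rotation matrix and find its limit by the $\sin\theta$ theorem. They then prove rates for the factors, the loadings and the residuals in turn. Bai and Ng (2020) shorten the scalar version of the factor and loading analysis, and Zhang, Barigozzi and Cho (2026) give finite-sample bounds; both retain a rotation matrix. The closest precedent for a deterministic treatment is Fan, Wang and Zhong (2018). They analyse POET through an $\ell_\infty$ eigenvector perturbation bound, whose constants are polynomial in the rank.

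In this paper, we compare two covariance matrices directly: that of the principal component residuals, and that of the residuals from regressing on the true factors. The comparison rests on one observation. If $\widetilde P$ projects onto $q$ leading eigenvectors of a positive semi-definite matrix $S$, and $\nu$ is the $q$-th eigenvalue, then $\nu\widetilde P\preceq S$. Two uses of this inequality give Proposition 4.1, which replaces the whole analysis of factors and loadings. We have not found this proposition in the literature.

The remaining ingredients are known. Projections onto estimated and true factor spaces are compared in Bai (2009). The thresholding step is that of Bickel and Levina (2008) and Rothman, Levina and Zhu (2009), extended to functions by Fang, Guo and Qiao (2024). The concentration bound is of the type established by Blanchard and Zadorozhnyi (2019), and we prove it in full.

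Our results compare with those of LLSX as follows. First, their Theorem 4.2 is obtained without their Assumption 2(i). Second, with orthonormal sieve bases, the factor number disappears from the stochastic error of the residual covariance. Third, their Theorem 4.3 is obtained with a rate smaller by a factor $q^{1/2}$, and its proof uses no property of the principal components. That theorem depends on their normalisation (3.6) being imposed on the true factors. We show that it is false if the normalisation is simply omitted, and that a mixing condition can replace it.

Sections 2 and 3 recall the model and the estimators, Section 4 states the results, and Section 5 concludes. Appendix A proves the main results, Appendix B proves two lemmas on sample moments, and Appendix C proves the concentration bound. All Hilbert spaces are real and separable. We write $\|\cdot\|$ for the norm of a vector or the operator norm, $\|\cdot\|_{\rm S}$ for the Hilbert–Schmidt norm, and $A^\top$ for the adjoint. The operator $x\otimes y$ has kernel $x(u)y(v)$, and $A\preceq B$ means that $B-A$ is positive semi-definite. The letters $M$ and $c$ denote positive constants which depend only on the constants in the assumptions and may change between occurrences. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means "with probability approaching one".

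## 2 Dual functional factor models

For $i\le N$ and $t\le T$, the observation $X_{it}$ lies in a Hilbert space $\mathscr H_i$ and satisfies
$$
X_{it}=\sum_{k=1}^{k_*}\mathbf B_{ik}F_{tk}+\varepsilon_{it},\qquad F_{tk}=\Phi_kG_t+\eta_{tk}. \tag{2.1}
$$
Here $k_*$ is fixed, $F_{tk}$ lies in a Hilbert space $\mathscr H_k^*$, and $\mathbf B_{ik}:\mathscr H_k^*\to\mathscr H_i$ is a bounded operator. The map $\Phi_k:\mathbb R^q\to\mathscr H_k^*$ forms linear combinations of $q$ basis functions, $G_t\in\mathbb R^q$, and $\eta_{tk}$ is the sieve approximation error. All variables have mean zero, and $q$ may diverge. Setting $\Lambda_i=\sum_k\mathbf B_{ik}\Phi_k$ and $\chi^\eta_{it}=\sum_k\mathbf B_{ik}\eta_{tk}$ gives
$$
X_{it}=\Lambda_iG_t+\varepsilon_{it}+\chi_{it}^\eta. \tag{2.2}
$$

Let $\Sigma_G={\sf E}[G_tG_t^\top]$. The quantities to be estimated are
$$
C_{\varepsilon,ij}={\sf E}[\varepsilon_{it}\otimes\varepsilon_{jt}],\qquad C_{X,ij}={\sf E}[X_{it}\otimes X_{jt}],\qquad C^*_{X,ij}=\Lambda_i\Sigma_G\Lambda_j^\top+C_{\varepsilon,ij}.
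$$
The matrix $C_\varepsilon=(C_{\varepsilon,ij})$ is sparse in the sense that, for some $0\le\iota<1$,
$$
\max_i\sum_{j=1}^N\|C_{\varepsilon,ij}\|_{\rm S}^\iota\le\varpi_N. \tag{2.3}
$$

## 3 Estimation methodology

We express the estimators of LLSX through projections. Define $\mathbf X_i:\mathbb R^T\to\mathscr H_i$ by $\mathbf X_iv=T^{-1/2}\sum_tv_tX_{it}$. Define $\mathbf G$, $\mathbf E_i$ and $\mathbf R_i$ in the same way from $G_t$, $\varepsilon_{it}$ and $\chi^\eta_{it}$. Then (2.2) reads
$$
\mathbf X_i=\Lambda_i\mathbf G+\mathbf U_i,\qquad \mathbf U_i=\mathbf E_i+\mathbf R_i. \tag{3.1}
$$
Products with adjoints are sample covariances. For example, $\mathbf X_i\mathbf X_j^\top=T^{-1}\sum_tX_{it}\otimes X_{jt}$, and $\widehat\Sigma_G:=\mathbf G\mathbf G^\top=T^{-1}\sum_tG_tG_t^\top$.

Let $\widetilde P$ be the orthogonal projection onto the span of $q$ leading eigenvectors of the $T\times T$ matrix
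$$
S=\frac1N\sum_{i=1}^N\mathbf X_i^\top\mathbf X_i,
$$
which is $\Delta/T$ in the notation of LLSX. Ties may be broken arbitrarily. The estimated factors are these eigenvectors multiplied by $T^{1/2}$, and the loadings are fitted by least squares. The fitted values are therefore $\mathbf X_i\widetilde P$ and the residuals are $\mathbf X_i(I-\widetilde P)$. The estimators are
$$
\widehat C_{\varepsilon,ij}=\mathbf X_i(I-\widetilde P)\mathbf X_j^\top,\qquad
\widetilde C_{\varepsilon,ij}=s_\rho(\widehat C_{\varepsilon,ij}),\qquad
\widetilde C_{X,ij}=\mathbf X_i\widetilde P\mathbf X_j^\top+\widetilde C_{\varepsilon,ij}. \tag{3.2}
$$
We use only two properties of the shrinkage function:
$$
s_\rho(C)=0\ \text{ if }\ \|C\|_{\rm S}\le\rho,\qquad\text{and}\qquad \|s_\rho(C)-C\|_{\rm S}\le\rho\ \text{ for all } C. \tag{3.3}
$$

## 4 Large sample theory

Write $n=N\vee T$, $L=\log n$ and, with $\gamma$ as in Assumption 3,
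$$
a=L^{1/2+1/(2\gamma)}T^{-1/2},\qquad \delta_{N,T,q}=q\left(a+qT^{-1/2}+q^2N^{-1/2}+q^2\xi_q\right).
$$
This is the rate $\delta_{N,T,q}$ of LLSX.

### 4.1 Regularity conditions

**Assumption 1.**

(i) $\{G_t\}$ is stationary, $cI_q\preceq\Sigma_G\preceq MI_q$, and $\|\widehat\Sigma_G-\Sigma_G\|=o_P(1)$.

(ii) $\|N^{-1}\sum_i\Lambda_i^\top\Lambda_i-\Sigma_\Lambda\|\to0$ for some $\Sigma_\Lambda\succeq cI_q$. The operators $\mathbf B_{ik}$ and the basis functions have uniformly bounded norms.

(iii) $\{\eta_{tk}\}$ is stationary and $\max_k{\sf E}\|\eta_{tk}\|^2\le M\xi_q^2$, where the sequence $\xi_1,\xi_2,\dots$ tends to zero.

**Assumption 2.** The sequence $\{(\varepsilon_{1t},\dots,\varepsilon_{Nt})\}$ is stationary and independent of the factors and the sieve errors. For all deterministic $g_i\in\mathscr H_i$,
$$
{\sf E}\Big(\sum_i\langle g_i,\varepsilon_{it}\rangle\Big)^2\le M\sum_i\|g_i\|^2,\qquad\text{that is,}\qquad C_\varepsilon\preceq MI.
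$$

**Assumption 3.**

(i) $q^2(T^{-1/2}+qN^{-1/2}+q\xi_q)\to0$ and $(L^{3+1/\gamma}+q^2L^{1+1/\gamma})/T\to0$.

(ii) Every process $\{(\varepsilon_{it},G_{tk})\}$ and $\{(\varepsilon_{it},\varepsilon_{jt})\}$ is stationary and $\tau$-mixing, with $\tau(h)\le\theta_1\exp\{-(\theta_2h)^\gamma\}$ for constants $\theta_1,\theta_2,\gamma>0$. The coefficient $\tau(h)$ is defined in Appendix C.

(iii) For some $\nu_0>0$, the expectations ${\sf E}\exp(\nu_0G_{tk}^2)$ and ${\sf E}\exp(\nu_0\|\varepsilon_{it}\|^2)$ are uniformly bounded.

**Remark 1.** These are the assumptions of LLSX, with their Assumption 2(i) deleted and only the upper bound in their Assumption 2(ii) retained. We have made explicit two conventions on which their proofs rely. The eigenvalue bounds for the positive definite matrices are uniform in $q$, as in their Lemma B.1 and (A.17). The basis functions have bounded norms, as in their (A.16). The latter gives
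$$
\kappa:=1\vee\max_i\|\Lambda_i\|^2\le 1\vee\max_i\|\Lambda_i\|_{\rm S}^2\le Mq. \tag{4.1}
$$
If each sieve basis is orthonormal, then $\|\Phi_k\|=1$ and $\kappa\le M$.

### 4.2 Convergence properties

The first result involves neither a model nor probability.

**Proposition 4.1.** *Let $\mathbf X_1,\dots,\mathbf X_N$ be arbitrary linear maps from $\mathbb R^T$ into Hilbert spaces. Define $S$, $\widetilde P$ and $\widehat C_{\varepsilon,ij}$ as in Section 3, and suppose that the $q$-th largest eigenvalue $\nu$ of $S$ is positive. For any orthogonal projection $P$ of rank $q$ on $\mathbb R^T$, put*
$$
\overline C_{ij}=\mathbf X_i(I-P)\mathbf X_j^\top,\qquad K=\max_i\|\mathbf X_i\|,\qquad \beta=\max_i\Big(\frac1N\sum_{j=1}^N\|\overline C_{ij}\|_{\rm S}^2\Big)^{1/2}.
$$
*Then*
$$
\max_{i,j}\|\widehat C_{\varepsilon,ij}-\overline C_{ij}\|_{\rm S}\le\frac{3K^2\beta}{\nu}. \tag{4.2}
$$

**Remark 2.** We apply this with $P$ the projection onto the span of the true factors. The residuals $\mathbf X_i(I-P)$ then contain no term $\Lambda_i\mathbf G$ and are only weakly correlated across $i$. Hence $\beta$, which averages along a row of their covariance matrix, is small.

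The next theorem contains Theorem 4.2 of LLSX.

**Theorem 4.2.** *Suppose that Assumptions 1–3 and (2.3) hold. Let $\rho=m_\rho\delta_{N,T,q}$, where $m_\rho$ is a sufficiently large constant. Then*
$$
\max_{i,j}\|\widetilde C_{\varepsilon,ij}-C_{\varepsilon,ij}\|_{\rm S}=O_P(\delta_{N,T,q}), \tag{4.3}
$$
$$
\max_i\sum_{j=1}^N\|\widetilde C_{\varepsilon,ij}-C_{\varepsilon,ij}\|_{\rm S}=O_P\big(\varpi_N\delta_{N,T,q}^{1-\iota}\big). \tag{4.4}
$$
*Moreover, the estimator before shrinkage satisfies*
$$
\max_{i,j}\|\widehat C_{\varepsilon,ij}-C_{\varepsilon,ij}\|_{\rm S}=O_P\big(\kappa(a+N^{-1/2}+\xi_q)\big). \tag{4.5}
$$

**Remark 3.** The proof gives the rates $\rho$ and $\varpi_N\rho^{1-\iota}$ for any $\rho$ of larger order than the rate in (4.5). For orthonormal bases that rate is $a+N^{-1/2}+\xi_q$, with no power of $q$. Also, (4.3) and (4.4) remain true without the upper bound on $\Sigma_G$ in Assumption 1(i), as shown at the end of Appendix A.

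We turn to the covariance of the observations.

**Theorem 4.3.** *Suppose that the conditions of Theorem 4.2 hold and $\Sigma_G=I_q$. Let $D_{ij}=\Lambda_i(\widehat\Sigma_G-I_q)\Lambda_j^\top$. Then*
$$
\max_{i,j}\|\widetilde C_{X,ij}-C^*_{X,ij}-D_{ij}\|_{\rm S}+\max_{i,j}\|C_{X,ij}-C^*_{X,ij}\|_{\rm S}=O_P(\delta_{N,T,q}). \tag{4.6}
$$
*Suppose further that either*

*(a) $\widehat\Sigma_G=I_q$, as in the normalisation (3.6) of LLSX; or*

*(b) the processes $\{(G_{tk},G_{tl})\}$ also satisfy the mixing bound in Assumption 3(ii).*

*Then*
$$
\max_{i,j}\|\widetilde C_{X,ij}-C^*_{X,ij}\|_{\rm S}+\max_{i,j}\|\widetilde C_{X,ij}-C_{X,ij}\|_{\rm S}=O_P(\delta_{N,T,q}). \tag{4.7}
$$

**Remark 4.** Case (a) gives Theorem 4.3 of LLSX, with $\delta_{N,T,q}$ in place of their $q^{1/2}\delta_{N,T,q}$. By (4.6), their conclusion holds if and only if $\max_{i,j}\|D_{ij}\|_{\rm S}=O_P(q^{1/2}\delta_{N,T,q})$. Their numbered assumptions alone do not ensure this, as the following example shows.

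Take $N=T$, $k_*=1$, $q=2$ and $\gamma=1$, and identify all the spaces with $\mathbb R^2$. Let $\mathbf B_{i1}=\Phi_1=I_2$ and $\eta_{t1}=0$, and let the $\varepsilon_{it}$ be independent standard normal vectors. Independently, take independent symmetric signs $r_t$ and a stationary standard Gaussian sequence $w_t$ with correlations $c_h=(1+|h|)^{-1/2}$. Put $z_t={\rm sign}(w_t)$ and $G_t=(r_t,r_tz_t)^\top$. Each coordinate of $G_t$ is an i.i.d. sequence, $\Sigma_G=I_2$, and
$$
D_{ij}=\widehat\Sigma_G-I_2=\begin{pmatrix}0&\bar z\\ \bar z&0\end{pmatrix},
$$
where a bar denotes the time average. By the arcsine formula, $z_t-\sqrt{2/\pi}\,w_t$ has autocovariances $(2/\pi)(\arcsin c_h-c_h)=O(c_h^3)$, which are summable. Hence $\bar z=\sqrt{2/\pi}\,\bar w+O_P(T^{-1/2})$, and $\bar w$ is normal with variance of exact order $T^{-1/2}$. Assumptions 1–3 of LLSX all hold. Yet $D_{ij}$ has exact order $T^{-1/4}$, while $\delta_{N,T,q}=O(T^{-1/2}\log T)$.

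## 5 Conclusion

The covariance estimators of LLSX depend on the principal components only through a projection, and their rates can be proved at that level. Proposition 4.1 reduces the problem to sample moments of the errors and the true factors. The separate results of LLSX on factors, loadings and the selection of $q$ are neither used nor reproved here.

## Appendix A: Proofs of the main results

**Proof of Proposition 4.1.** Write $Q=I-P$ and $\widetilde Q=I-\widetilde P$. The spectral decomposition of $S$ gives $\nu\widetilde P\preceq S$. Multiplying by $\mathbf X_iQ$ on the left and by its adjoint on the right, and taking traces, we obtain
$$
\nu\|\mathbf X_iQ\widetilde P\|_{\rm S}^2\le\frac1N\sum_j\|\mathbf X_iQ\mathbf X_j^\top\|_{\rm S}^2\le\beta^2. \tag{A.1}
$$
Multiplying instead by $Q$ on both sides gives $0\preceq\nu Q\widetilde PQ\preceq QSQ$. Therefore
$$
\nu\|Q\widetilde PQ\|_{\rm S}\le\|QSQ\|_{\rm S}=\Big(\frac1{N^2}\sum_{i,j}\|\mathbf X_iQ\mathbf X_j^\top\|_{\rm S}^2\Big)^{1/2}\le\beta. \tag{A.2}
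$$
We also have $\|P\widetilde QP\|_{\rm S}=\|Q\widetilde PQ\|_{\rm S}$, because both squared norms equal $q-2\,{\rm tr}(P\widetilde P)+{\rm tr}(P\widetilde PP\widetilde P)$. Finally, $P-\widetilde P=P\widetilde QP-Q\widetilde P-P\widetilde PQ$, so
$$
\widehat C_{\varepsilon,ij}-\overline C_{ij}=\mathbf X_i(P\widetilde QP)\mathbf X_j^\top-(\mathbf X_iQ\widetilde P)\mathbf X_j^\top-\mathbf X_iP(\mathbf X_jQ\widetilde P)^\top. \tag{A.3}
$$
By (A.2), the first term has Hilbert–Schmidt norm at most $K^2\beta/\nu$. By (A.1), each of the others has norm at most $K\beta/\nu^{1/2}$. Since $\nu\le\|S\|\le K^2$, this proves (4.2). $\blacksquare$

From now on, $P=\mathbf G^\top\widehat\Sigma_G^{-1}\mathbf G$, which is defined and has rank $q$ w.p.a.1. We put $\zeta=\max_i\|\mathbf R_i\|_{\rm S}$.

**Proof of Theorem 4.2.** We bound $\beta$, $K$ and $\nu$ using Lemma B.1. The random inequalities below hold w.p.a.1, simultaneously for all $i$ and $j$. Note that $qa\to0$ and $\zeta=o_P(1)$.

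Since $\mathbf G(I-P)=0$, we have $\overline C_{ij}=\mathbf U_i\mathbf U_j^\top-(\mathbf U_iP)(\mathbf U_jP)^\top$. Hence
$$
\|\overline C_{ij}-C_{\varepsilon,ij}\|_{\rm S}\le M(a+\zeta)+(Mq^{1/2}a+\zeta)^2\le M(a+\zeta). \tag{A.4}
$$
Assumption 2 implies $C_\varepsilon^2\preceq MC_\varepsilon$. Taking the trace of the $i$-th diagonal block gives $\sum_j\|C_{\varepsilon,ij}\|_{\rm S}^2\le M{\sf E}\|\varepsilon_{it}\|^2\le M$. With (A.4), this yields
$$
\beta\le M(a+\zeta+N^{-1/2}).
$$
Next, $K\le\max_i(\|\Lambda_i\|\|\mathbf G\|+\|\mathbf U_i\|)\le M\kappa^{1/2}$. For $v$ in the range of $P$, Minkowski's inequality and Assumption 1 give
$$
\|S^{1/2}v\|=\Big(\frac1N\sum_i\|\Lambda_i\mathbf Gv+\mathbf U_iPv\|^2\Big)^{1/2}\ge c\|\mathbf Gv\|-\max_i\|\mathbf U_iP\|\,\|v\|,
$$
and also $\|\mathbf Gv\|\ge c\|v\|$. As $\max_i\|\mathbf U_iP\|=o_P(1)$, it follows that
$$
\|v\|+\|\mathbf Gv\|\le M\|S^{1/2}v\|\qquad\text{whenever } v=Pv. \tag{A.5}
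$$
The range of $P$ has dimension $q$, so $\nu\ge c$ by the min–max principle. Proposition 4.1 and (A.4) now give
$$
\max_{i,j}\|\widehat C_{\varepsilon,ij}-C_{\varepsilon,ij}\|_{\rm S}\le M\kappa(a+\zeta+N^{-1/2}), \tag{A.6}
$$
which proves (4.5).

We also have $\zeta\le q^2\xi_q$ w.p.a.1. Indeed, $\zeta=0$ almost surely when $\xi_q=0$. Along the sample sizes with $\xi_q>0$, Assumption 3(i) forces $\xi_q\to0$ and hence $q\to\infty$, and Markov's inequality gives ${\sf P}(\zeta>q^2\xi_q)\le Mq^{-4}$. By (4.1), the right side of (A.6) is therefore at most $M\delta_{N,T,q}$. This is at most $\rho/2$ for any fixed $m_\rho\ge2M$.

On this event, consider a single entry. If $\|C_{\varepsilon,ij}\|_{\rm S}\le\rho/2$, then $\widetilde C_{\varepsilon,ij}=0$ by (3.3). Otherwise, (3.3) bounds the error by $3\rho/2$. In both cases,
$$
\|\widetilde C_{\varepsilon,ij}-C_{\varepsilon,ij}\|_{\rm S}\le3\min\{\|C_{\varepsilon,ij}\|_{\rm S},\rho\}\le3\|C_{\varepsilon,ij}\|_{\rm S}^\iota\,\rho^{1-\iota}.
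$$
The first bound gives (4.3). Summing the second over $j$ gives (4.4). $\blacksquare$

**Proof of Theorem 4.3.** Without shrinkage, POET is the sample covariance matrix, as noted by Fan, Liao and Mincheva (2013). Thus (3.2) and (3.3) give $\|\widetilde C_{X,ij}-\mathbf X_i\mathbf X_j^\top\|_{\rm S}\le\rho$. By (3.1) and $\mathbf G=\mathbf GP$,
$$
\mathbf X_i\mathbf X_j^\top-C^*_{X,ij}-D_{ij}=(\mathbf U_i\mathbf U_j^\top-C_{\varepsilon,ij})+\Lambda_i\mathbf G(\mathbf U_jP)^\top+(\mathbf U_iP)(\Lambda_j\mathbf G)^\top.
$$
By Lemma B.1 and (4.1), this is $O_P(qa+q^{1/2}\xi_q)$ in Hilbert–Schmidt norm, uniformly in $i$ and $j$. Next, Assumption 2 gives
$$
C_{X,ij}-C^*_{X,ij}={\sf E}\big[\Lambda_iG_t\otimes\chi^\eta_{jt}+\chi^\eta_{it}\otimes\Lambda_jG_t+\chi^\eta_{it}\otimes\chi^\eta_{jt}\big].
$$
Since ${\sf E}\|\Lambda_iG_t\|^2\le Mq$ and ${\sf E}\|\chi^\eta_{it}\|^2\le M\xi_q^2$, the Cauchy–Schwarz inequality bounds its norm by $Mq^{1/2}\xi_q$. This proves (4.6).

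In case (a), $D_{ij}=0$. In case (b), Lemma B.2 gives $\max_{i,j}\|D_{ij}\|_{\rm S}\le\kappa\|\widehat\Sigma_G-I_q\|_{\rm S}=O_P(q^2T^{-1/2})=O_P(\delta_{N,T,q})$. Either way, (4.7) follows. $\blacksquare$

**Proof of the last claim in Remark 3.** In the proof of Theorem 4.2, the upper bound on $\Sigma_G$ was used only to bound $K$. Without it, $\|\Sigma_G\|\le{\rm tr}\,\Sigma_G\le Mq$ by Assumption 3(iii), so $K\le Mq$ w.p.a.1. The last two terms of (A.3) then have norm at most $Mq\beta$.

The first term equals $(\mathbf X_iZ)(\mathbf X_jZ)^\top$, where $Z=P\widetilde Q=\widetilde Q-Q\widetilde Q$. The min–max principle gives $\|S^{1/2}\widetilde Q\|\le\|S^{1/2}Q\|$, and (A.2) gives $\|S^{1/2}Q\|\le\beta^{1/2}$. Hence, by (4.1), Lemma B.1 and (A.5),
$$
\|\mathbf X_iZ\|_{\rm S}\le\|\Lambda_i\|_{\rm S}\|\mathbf GZ\|+\|\mathbf U_iP\|_{\rm S}\|Z\|\le Mq^{1/2}\|S^{1/2}Z\|\le M(q\beta)^{1/2}.
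$$
So (A.6) holds with $q$ in place of $\kappa$, which is all that (4.3) and (4.4) require. $\blacksquare$

## Appendix B: Proofs of technical lemmas

**Lemma B.1.** *Under Assumptions 1–3, ${\sf E}\zeta^2\le M\xi_q^2$. Moreover, w.p.a.1, for all $i$ and $j$,*
$$
\|\mathbf U_i\|\le M,\qquad \|\mathbf U_i\mathbf U_j^\top-C_{\varepsilon,ij}\|_{\rm S}\le M(a+\zeta),\qquad \|\mathbf U_iP\|_{\rm S}\le Mq^{1/2}a+\zeta.
$$

**Proof.** We have $\|\mathbf R_i\|_{\rm S}^2=T^{-1}\sum_t\|\chi^\eta_{it}\|^2\le MT^{-1}\sum_{t,k}\|\eta_{tk}\|^2$. The right side does not depend on $i$, which gives the first claim.

Apply Proposition C.1 to the $N^2+Nq\le2n^2$ processes in Assumption 3(ii), noting that ${\sf E}[\varepsilon_{it}G_{tk}]=0$. A union bound shows that, w.p.a.1, for all $i$ and $j$,
$$
\|\mathbf E_i\mathbf E_j^\top-C_{\varepsilon,ij}\|_{\rm S}\le Ma,\qquad\|\mathbf E_i\mathbf G^\top\|_{\rm S}\le Mq^{1/2}a.
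$$
It follows that $\|\mathbf E_i\|^2=\|\mathbf E_i\mathbf E_i^\top\|\le M$ and $\|\mathbf E_iP\|_{\rm S}=\|\mathbf E_i\mathbf G^\top\widehat\Sigma_G^{-1/2}\|_{\rm S}\le Mq^{1/2}a$. The three bounds follow on writing $\mathbf U_i=\mathbf E_i+\mathbf R_i$, since $\|\mathbf R_i\|_{\rm S}\le\zeta\le1$ w.p.a.1. $\blacksquare$

The next lemma is needed only for case (b) of Theorem 4.3.

**Lemma B.2.** *Under Assumptions 1(i) and 3(iii) and condition (b), ${\sf E}\|\widehat\Sigma_G-\Sigma_G\|_{\rm S}^2\le Mq^2/T$.*

**Proof.** Fix $k$ and $l$, and let $W_t=G_{tk}G_{tl}$. Define $W_t^{(h)}$ by clipping both factors to $[-h,h]$. This is a bounded $2h$-Lipschitz function of $(G_{tk},G_{tl})$, so (C.1) gives $|{\rm Cov}(W_t,W^{(h)}_{t+h})|\le Mh\tau(h)$. By the Cauchy–Schwarz inequality and Assumption 3(iii), removing the clipping changes this covariance by at most $Me^{-ch^2}$. Both bounds are summable in $h$. Hence each of the $q^2$ entries of $\widehat\Sigma_G$ has variance at most $M/T$. $\blacksquare$

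## Appendix C: $\tau$-mixing dependence and concentration inequality

Let $\{Y_t\}$ be a stationary sequence in a Hilbert space, and let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. As in LLSX, $\tau(h)$ is the supremum of $|{\rm Cov}(Z,\psi(Y_{t+h}))|$ over $t$, over $\mathcal F_t$-measurable $Z$ with ${\sf E}|Z|\le1$, and over bounded 1-Lipschitz functions $\psi$ on the state space. By $L^1$–$L^\infty$ duality, every bounded Lipschitz $\psi$ satisfies
$$
\big|{\sf E}[\psi(Y_{t+h})\mid\mathcal F_t]-{\sf E}\psi(Y_1)\big|\le{\rm Lip}(\psi)\,\tau(h)\quad\text{almost surely}. \tag{C.1}
$$
The proof below combines truncation, as in LLSX, with interlaced blocks, as in Hang and Steinwart (2017) and Blanchard and Zadorozhnyi (2019). The use of a smooth exponential of the norm follows Pinelis (1994).

**Proposition C.1.** *Let $Y_t=(x_t,y_t)$ be stationary in a product of two Hilbert spaces. Suppose that it satisfies the mixing bound in Assumption 3(ii), that ${\sf E}e^{\nu_0\|x_t\|^2}+{\sf E}e^{\nu_0\|y_t\|^2}\le M$, and that $L^{3+1/\gamma}=o(T)$. Then, for large $N$ and $T$, uniformly over such processes,*
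$$
{\sf P}\Big(\Big\|\frac1T\sum_{t=1}^Tx_t\otimes y_t-{\sf E}[x_1\otimes y_1]\Big\|_{\rm S}>Ma\Big)\le Mn^{-3}.
$$

**Proof.** Let $\pi$ be the nearest-point projection onto the centred ball of radius $b=(4L/\nu_0)^{1/2}$. It is 1-Lipschitz, and it moves any given $x_t$ or $y_t$ with probability at most $Mn^{-4}$. Truncation therefore changes the sample with probability at most $Mn^{-3}$. By the Cauchy–Schwarz inequality, it changes ${\sf E}[x_1\otimes y_1]$ by at most $Mn^{-2}\le Ma$.

It remains to bound $T^{-1}\sum_tf(Y_t)$, where $f(x,y)=\pi x\otimes\pi y-{\sf E}[\pi x_1\otimes\pi y_1]$. We regard $f$ as taking values in the Hilbert space of Hilbert–Schmidt operators. It satisfies
$$
{\sf E}f(Y_1)=0,\qquad{\sf E}\|f(Y_1)\|_{\rm S}^2\le M,\qquad{\rm Lip}(f)\le2b,\qquad a\|f\|_{\rm S}\le2ab^2\le1.
$$
The last inequality holds eventually because $a^2L^2=L^{3+1/\gamma}/T\to0$.

On that space, define $\phi(z)=\exp\{(1+\|z\|_{\rm S}^2)^{1/2}\}$. Along any line traversed at unit speed, differentiation gives $|\phi'|\le\phi$ and $0\le\phi''\le\phi$. Thus $\phi$ is convex. On the unit ball about $z$ it is at most $e\phi(z)$ and is $e\phi(z)$-Lipschitz. Taylor's formula and ${\sf E}f(Y_1)=0$ give
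$$
{\sf E}\phi(z+af(Y_1))\le(1+Ma^2)\phi(z). \tag{C.2}
$$

Let $m=\lceil L^{1/\gamma}/\theta_2\rceil$. Then $\tau(m)\le\theta_1/n$, $m\le T$ eventually, and $cTa^2\le mL\le MTa^2$. Apply (C.1) to $\psi=\phi(z+af(\cdot))$, whose Lipschitz constant is at most $2eab\,\phi(z)$. Since $b/n\le Ma$, (C.2) yields
$$
{\sf E}[\phi(z+af(Y_{t+m}))\mid\mathcal F_t]\le(1+Ma^2)\phi(z). \tag{C.3}
$$
This extends at once from fixed $z$ to $\mathcal F_t$-measurable $z$ with countably many values. It then extends to all bounded $\mathcal F_t$-measurable $z$ by uniform approximation, as the space is separable and $\log\phi$ is Lipschitz.

For $r=1,\dots,m$, let $Z_r$ be the sum of $f(Y_t)$ over those $t\le T$ with $t\equiv r\pmod m$. It has at most $2T/m$ terms. Using (C.2) for the first term and (C.3) for each later one, we get
$$
{\sf E}\phi(aZ_r)\le e(1+Ma^2)^{2T/m}\le e^{ML}.
$$
By convexity,
$$
{\sf E}\exp\Big(\frac am\Big\|\sum_{t=1}^Tf(Y_t)\Big\|_{\rm S}\Big)\le\frac1m\sum_{r=1}^m{\sf E}\phi(aZ_r)\le e^{ML}.
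$$
Markov's inequality now shows that, with probability at least $1-n^{-3}$, the norm of $\sum_tf(Y_t)$ is at most $(M+3)mL/a$. This is bounded by a constant multiple of $Ta$, as required. $\blacksquare$
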